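# SLICING REGRESSION WITHOUT A DESIGN CONDITION: A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

Consider the general regression model $y=g(\alpha+\mathbf x'\beta,\varepsilon)$, with the outcome grouped into a fixed number of slices and no assumption on the distribution of $\mathbf x$. We ask when the slice probabilities can be estimated with sample size and running time polynomial in the dimension and in the reciprocal of the error. As functions of the index, these probabilities trace a curve. We assume that the curve is Hölder continuous, crosses each hyperplane a bounded number of times and approaches its two ends at a power rate. If both ends are extreme points of its convex hull, in a quantitative sense, an iterated slicing regression is polynomial for every design. Otherwise, under a standard hardness assumption from lattice cryptography, no procedure is polynomial for every design, even when the link is known.

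With two slices, the criterion is that the response probability tend at each end to its supremum or its infimum. Thus monotonicity is not needed, and unimodality is not enough. In a transformation model with normal errors and a continuous, piecewise monotone mean, three slices always meet the criterion, while two slices may not.

*Key words and phrases.* Computational lower bound, distribution-free estimation, elliptical symmetry, general regression model, inverse regression.

**1. Introduction.** A general regression model lets the outcome depend on $d$ regressors through one linear combination, and leaves the form of the dependence open:

$$y=g(\alpha+\mathbf x'\beta,\varepsilon),\qquad \varepsilon\text{ independent of }\mathbf x.\tag{1.1}$$

Duan and Li (1991) showed how to estimate the direction of $\beta$ without knowing $g$. Their slicing regression groups $y$ into slices $s_1,\dots,s_H$, averages $\mathbf x$ within each slice and solves an eigenvalue problem. In return it requires a design condition, namely elliptical symmetry of $\mathbf x$ or the linearity property that follows from it. They bounded the bias when this condition fails. They also showed that a stochastically monotone link keeps the inverse regression from being constant, whatever the distribution of the index.

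These results raise a basic question. *For which links can the design condition be dropped altogether, at no more than polynomial cost?*

Under an arbitrary design the direction of $\beta$ need not be identified, so we take the slice probabilities as the estimand. Fix $H\ge2$, let $z=\alpha+\mathbf x'\beta$, and let $\mathbf Y$ be the vector of slice indicators. The data are independent copies of $(\mathbf x,\mathbf Y)$. We call

$$\mathbf p(z)=E(\mathbf Y\mid z)$$

the *sliced link*. An estimate $\mathbf f:R^d\to[0,1]^H$ is judged by

$$R(\mathbf f)=E|\mathbf f(\mathbf x)-\mathbf p(z)|^2,\tag{1.2}$$

where $|\cdot|$ is the Euclidean norm and $\mathbf x$ is a new draw from the design.

For regular links with bounded oscillation, the answer depends only on the position of the ends $\mathbf p(\pm\infty)$ relative to the rest of the curve. If neither end can be closely imitated by a mixture of other points of the curve, one procedure works for all designs. If an end can be imitated, informative observations can be hidden among uninformative ones, and polynomial estimation would solve a lattice problem believed to be hard. For example, let the outcome be binary and let $\Phi$ be the normal distribution function. The response probabilities $e^{-z^2}$ and $\Phi(z^3-3z)$ are on the easy side. The response probability $\Phi(z/(1+z^2))$ is on the hard side. So is a piecewise linear function that rises from $0$ to $1$ and then falls to $1/2$.

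Earlier work relaxes the design condition in several ways. Hall and Li (1993) showed that it holds approximately for most directions of suitable high-dimensional designs. Li and Dong (2009) and Ma and Zhu (2013) removed it by estimating nuisance functions, with asymptotic guarantees in fixed dimension. Kalai (2004), Kalai and Sastry (2009) and Kakade, Kalai, Kanade and Shamir (2011) gave polynomial procedures for monotone Lipschitz links with a bounded index. Blum, Frieze, Kannan and Vempala (1998) treated noisy threshold links under general designs.

For nonmonotone links, Damian, Pillaud-Vivien, Lee and Bruna (2024) characterized the complexity under a normal design. Diakonikolas, Kane and Ma (2026) studied log-concave designs. Song, Zadik and Bruna (2021) proved hardness for a periodic link, which oscillates without bound. To our knowledge, no classification of links has been given for arbitrary designs.

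We state the dichotomy in Section 2 and prove the inequality on which its positive half rests. Section 3 gives the procedure. Section 4 gives the converse, together with an unconditional lower bound for statistical query procedures at a fixed accuracy. Section 5 shows that the number of slices can decide the outcome. The longer proofs are in the Appendix.

REMARK 1.1. Our estimate is not itself of single-index form, and the exponents in our bounds are large. The classification does not cover links with jumps or with unbounded oscillation. The hard designs have an index of large range, which is unavoidable; see Remark 3.1.

**2. The ends of the link.** We use two conditions on the link and none on the design.

(LC.1) The curve $\mathbf p$ is continuous, and for some $k\ge1$ each function $\mathbf t'\mathbf p(z)$, $\mathbf t\in R^H$, changes sign at most $k$ times.

The coordinates of $\mathbf p$ sum to one, so (LC.1) also bounds the number of crossings of each level. In particular, the ends $\mathbf p(\pm\infty)$ exist. For two slices, (LC.1) holds if the response probability is continuous and has $k$ monotone pieces.

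(LC.2) The ends exist, and for some $a\in(0,1]$ and $C_0\ge1$,

$$|\mathbf p(z)-\mathbf p(\tilde z)|\le C_0|z-\tilde z|^a\ \text{ for all } z,\tilde z,\qquad |\mathbf p(\pm z)-\mathbf p(\pm\infty)|\le C_0z^{-a}\ \text{ for } z>0.$$

A distribution $\Pi$ for the index will be called a *prior*. Put

$$\bar{\mathbf p}=E_\Pi\,\mathbf p(z),\qquad V=E_\Pi|\mathbf p(z)-\bar{\mathbf p}|^2\le1.$$

An end is *extreme* if it is an extreme point of the closed convex hull of the curve. The link is *firm* if there is an $A\ge1$ such that

$$|\bar{\mathbf p}-\mathbf p(\pm\infty)|\ge (V/2)^A\quad\text{for every prior and both ends.}\tag{2.1}$$

If an end is not extreme, it is a nontrivial finite mixture of points of the closed curve. There are then finitely supported priors with $V$ bounded away from zero and $\bar{\mathbf p}$ arbitrarily close to that end. Hence a firm link has extreme ends.

We call $\mathbf p$ *tractable* if there are a constant $C$ and a procedure with the following properties, for all $d$, all $\eta\in(0,1/2)$, all designs and all $(\alpha,\beta)$. It uses at most $(d/\eta)^C$ observations, and with probability at least $9/10$ it returns an $\mathbf f$ with $R(\mathbf f)\le\eta$. For rational regressors, the time needed to compute and evaluate $\mathbf f$ is polynomial in $d$, $1/\eta$ and the bit length of the input.

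THEOREM 2.1. *Assume* (LC.1) *and* (LC.2).

(i) *If $\mathbf p$ is firm, it is tractable. The same procedure serves all links with the same constants $H,k,a,C_0,A$.*

(ii) *If $\mathbf p$ is not firm and the lattice assumption* (LA) *of Section* 4 *holds, it is not tractable.*

The two parts follow from Theorems 3.4 and 4.1.

COROLLARY 2.2. *Assume* (LC.1), (LC.2) *and* (LA), *and let $H=2$. The link is tractable if and only if each of $p_2(-\infty)$ and $p_2(\infty)$ equals $\inf p_2$ or $\sup p_2$.*

PROOF. If an end value $e$ equals $\inf p_2$, then $Ep_2-e\ge E(p_2-e)^2\ge\operatorname{Var}(p_2)$. This gives (2.1) for that end with $A=1$. The supremum is treated in the same way. An end value strictly between the two is the mean of $p_2$ under a two-point prior with $V>0$, so (2.1) fails. □

REMARK 2.1. Corollary 2.2 also classifies links in the mean model $E(y\mid\mathbf x)=p_2(z)$ with $0\le y\le1$. Binary outcomes are a special case, and any such $y$ can be replaced by a Bernoulli variable with mean $y$.

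REMARK 2.2. For a continuous semialgebraic curve and any $H$, firmness is equivalent to having extreme ends. By Carathéodory's theorem, it suffices to consider measures with $H+2$ atoms on the closed curve. These form a compact semialgebraic set. If an end is extreme, $V$ vanishes wherever $\bar{\mathbf p}$ equals that end, and the Łojasiewicz inequality gives (2.1) [Bochnak, Coste and Roy (1998)].

The positive half rests on the next lemma. It is a quantitative, polynomial counterpart of Lemma A.2(i) of Duan and Li (1991). Its main feature is that the polynomial stays bounded wherever the outcome is uninformative.

LEMMA 2.3. *Assume* (LC.1) *and that both ends are extreme. For each $v\in(0,1]$ there is a number $\theta(v)\in(0,v/(36H)]$ with the following property. For any prior with $V\ge v$, there are a unit vector $\mathbf t$, a polynomial $q$ of degree at most $k$ and a Borel set $S\subset R$ such that $c(z)=\mathbf t'(\mathbf p(z)-\bar{\mathbf p})$ satisfies, with $\theta=\theta(v)$,*

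$$cq\ge0\text{ on }R,\qquad \Pi(S)\ge\theta,\qquad \min(|c|,|q|)\ge\theta\text{ on }S,\qquad |q|\le1\text{ off }S.\tag{2.2}$$

*If* (LC.2) *holds and the link is firm, we may take $\theta(v)=(v/2)^{C_1}$, where $C_1$ depends only on $H,k,a,C_0,A$.*

PROOF. Let $\omega$ be the infimum of $|\bar{\mathbf p}-\mathbf p(\pm\infty)|$ over both ends and all priors with $V\ge v$. Then $\omega>0$. Otherwise a weak limit of measures on the closed curve would be nondegenerate and have an extreme point as its mean. Put $\theta_0=\min\{\omega/6,\ v/(36H)\}$.

Let $\mathbf a_1$ be a principal unit eigenvector of $\operatorname{Cov}_\Pi(\mathbf p)$. Let $\mathbf a_2,\mathbf a_3$ be the unit vectors along $\mathbf p(\pm\infty)-\bar{\mathbf p}$. Following Bang (1951), choose signs to maximize the length of $\mathbf b=\pm\mathbf a_1\pm\mathbf a_2\pm\mathbf a_3$. No change of one sign can increase the length, so $|\mathbf a_i'\mathbf b|\ge1$ for each $i$. Thus $\mathbf t=\mathbf b/|\mathbf b|$ has $|\mathbf a_i'\mathbf t|\ge1/3$, and

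$$Ec^2\ge v/(9H)\ge4\theta_0,\qquad |c(\pm\infty)|\ge2\theta_0 .$$

Let $S=\{|c|\ge\theta_0\}$. Since $c^2\le2$, we have $\Pi(S)\ge(4\theta_0-\theta_0^2)/2\ge\theta_0$.

Choose $M\ge1$ such that $|\mathbf p(\pm z)-\mathbf p(\pm\infty)|\le\theta_0$ for $z\ge M$, and $|\mathbf p(z)-\mathbf p(\tilde z)|<\theta_0$ for $|z-\tilde z|<1/M$. The complement of $S$ lies in $(-M,M)$. By (LC.1), $c$ has zeros $z_1,\dots,z_l$, with $l\le k$, such that

$$q(z)=\pm\prod_{i=1}^l\frac{z-z_i}{2M}$$

satisfies $cq\ge0$. These zeros lie in $(-M,M)$, so $|q|\le1$ off $S$. Each point of $S$ is at distance at least $1/M$ from each zero, so $|q|\ge(2M^2)^{-k}$ on $S$.

Hence (2.2) holds for any positive $\theta\le\min\{\theta_0,(2M^2)^{-k}\}$. For the last assertion, use $\omega\ge(v/2)^A$ and $M=(C_0/\theta_0)^{1/a}$. □

**3. Iterated slicing regression.** Let $\phi(\mathbf x)\in R^D$ list the monomials of degree at most $k$, including the constant, so that $D\le(d+1)^k$. The polynomial $q(z)$ is a linear function of $\phi(\mathbf x)$. This suggests comparing the slice means of $\phi(\mathbf x)$. We cannot standardize by the covariance matrix, which may not exist or may be dominated by a few remote points. We use a list of radial standardizations instead.

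3.1. *Standardization.* We need the following known result. The existence statement goes back to Forster (2002) and Hopkins, Kane, Lovett and Mahajan (2020). The computation is due to Diakonikolas, Kane and Tzamos (2021). It also follows by applying Theorem 1.5 of Diakonikolas, Tzamos and Kane (2023) recursively to the subspaces that it returns.

LEMMA 3.1. *Given $N$ nonzero vectors in $R^D$, there are a subspace $\mathcal V$ of some dimension $r\ge1$, containing at least $Nr/D$ of them, and an invertible linear map $\mathbf A:\mathcal V\to R^r$ with the following property. Over the given vectors $\phi$ in $\mathcal V$, the unit vectors $\mathbf A\phi/|\mathbf A\phi|$ have second moment matrix at least $I/(2r)$. For rational input, $\mathcal V$ and $\mathbf A$ can be computed in polynomial time.*

Fix $\theta\in(0,1/2]$ and vectors $\phi_i=\phi(\mathbf x_i)$, $i=1,\dots,N$. We remove the vectors in stages. At stage $j$, apply Lemma 3.1 to the $N_j$ remaining vectors to obtain $(\mathcal V_j,\mathbf A_j)$. Among the remaining vectors in $\mathcal V_j$, remove the $\lceil N_j/(8D)\rceil$ with the smallest values of $|\mathbf A_j\phi_i|$. Stop when at most $\theta N/4$ vectors remain. The number of stages is at most

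$$L=\lceil 8D\log(4/\theta)\rceil\ge8D .$$

The *standardized regressors* are the coordinates of

$$\psi_j(\mathbf x)=1\{\phi(\mathbf x)\in\mathcal V_j\}\,\frac{\mathbf A_j\phi(\mathbf x)}{\|\mathbf A_j\phi(\mathbf x)\|_\infty}.\tag{3.1}$$

There are at most $LD$ of them. They are bounded by one and do not depend on the outcomes.

LEMMA 3.2. *Let $\ell$ be a linear function on $R^D$, and let $\mathcal I$ be a set of at least $\theta N/2$ indices. Suppose that $|\ell(\phi_i)|\ge\theta$ for $i\in\mathcal I$ and $|\ell(\phi_i)|\le1$ for $i\notin\mathcal I$. Write $\ell(\phi)=\mathbf a_j'\mathbf A_j\phi$ on $\mathcal V_j$. Then for some $j$, at least $\theta N/(4L)$ indices $i\in\mathcal I$ satisfy*

$$\phi_i\in\mathcal V_j,\qquad |\ell(\phi_i)|\ge\frac{\theta}{2\sqrt D}\,|\mathbf a_j|\,|\mathbf A_j\phi_i|.\tag{3.2}$$

PROOF. A stage with $\mathbf a_j=0$ removes no index in $\mathcal I$. Consider any other stage, and let $r=\dim\mathcal V_j$. Among the remaining vectors in $\mathcal V_j$, the squared cosine between $\mathbf a_j$ and $\mathbf A_j\phi_i$ has mean at least $1/(2r)$. It is therefore at least $1/(4r)$ for a fraction at least $1/(4r)$ of them. So at least $N_j/(4D)$ remaining vectors lie in $\mathcal V_j$ and satisfy

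$$|\ell(\phi_i)|\ge|\mathbf a_j|\,|\mathbf A_j\phi_i|/(2\sqrt D).$$

If at least half of their indices are in $\mathcal I$, we are done, because $N_j/(8D)\ge\theta N/(4L)$.

Otherwise at least $N_j/(8D)$ of them have indices outside $\mathcal I$, and these satisfy $|\mathbf a_j||\mathbf A_j\phi_i|\le2\sqrt D$. Every vector removed at this stage obeys the same bound. Hence every removed index in $\mathcal I$ satisfies (3.2).

Suppose that the first alternative never occurs. At least $\theta N/4$ indices in $\mathcal I$ are removed altogether, so some stage removes at least $\theta N/(4L)$ of them. □

The covariance between $Y_h$ and a function $\psi(\mathbf x)$ equals $P(y\in s_h)\{E(\psi\mid y\in s_h)-E\psi\}$. The next lemma therefore says that the inverse regression of the standardized regressors is visibly nonconstant. Let $\gamma$ be the largest reciprocal of an integer with

$$\gamma\le\theta^3/(16DL\sqrt H).\tag{3.3}$$

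LEMMA 3.3. *Assume* (LC.1) *and that both ends are extreme. Take any design whose index distribution has $V\ge v$, and let $\theta\le\theta(v)$. Construct* (3.1) *from*

$$N=\lceil c_0(L/\theta)^2\{D^2+\log(1/\delta)\}\rceil\tag{3.4}$$

*independent regressors, where $c_0$ is a large absolute constant. With probability at least $1-\delta$, some standardized regressor $\psi$ and some slice $h$ have population covariance $|\operatorname{Cov}(Y_h,\psi(\mathbf x))|\ge\gamma$.*

PROOF. Take $\mathbf t,c,q,S$ from Lemma 2.3. Consider the sets

$$\{\mathbf x:\ z\in S,\ \phi(\mathbf x)\in\mathcal V,\ q(z)^2\ge\phi(\mathbf x)'\mathbf M\phi(\mathbf x)\},$$

where $\mathcal V$ ranges over subspaces and $\mathbf M$ over symmetric matrices. Each is the intersection of a fixed set with two sets defined by quadratic inequalities in $\phi$. The class has VC dimension $O(D^2)$. With probability at least $1-\delta$, all its sample frequencies are within $\theta/(8L)$ of the probabilities.

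On this event, at least $\theta N/2$ sample points have $z\in S$. Apply Lemma 3.2 with $\ell(\phi(\mathbf x))=q(z)$. For some $j$ with $\mathbf a_j\ne0$, the set where $z\in S$ and (3.2) holds has probability at least $\theta/(8L)$.

The variable $c(z)\,\mathbf a_j'\psi_j(\mathbf x)/|\mathbf a_j|$ is nonnegative everywhere, and is at least $\theta^2/(2\sqrt D)$ on that set. Consequently

$$\mathbf t'\operatorname{Cov}(\mathbf Y,\psi_j)\,\mathbf a_j/|\mathbf a_j|\ge\theta^3/(16L\sqrt D).$$

The left side is at most $\sqrt{HD}$ times the largest absolute entry of the covariance matrix. □

3.2. *The procedure.* Restricting $\mathbf x$ to a region changes the design but not the link. Lemma 3.3 thus applies in every region where the slice probabilities still vary. We use it on the level sets of the current fit. This iteration is the boosting scheme of Kalai (2004), in the form known as multicalibration [Hébert-Johnson, Kim, Reingold and Rothblum (2018), Globus-Harris, Harrison, Kearns, Roth and Sorrell (2023)].

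Given $\eta$, choose $\theta\le\theta(\eta/8)$. Define $\gamma$ by (3.3) and put

$$K=(4/\gamma)^H,\qquad \nu=\eta/(2HK),\qquad \lambda=\nu\gamma/16,\qquad \delta=\lambda^2/100 .$$

Let $N$ be given by (3.4). Divide $[0,1]^H$ into $K$ cubes of side $\gamma/4$. Start with $\mathbf f=0$ and repeat the following steps at most $\lambda^{-2}$ times.

1. Partition $R^d$ into cells according to the cube that contains $\mathbf f(\mathbf x)$.
2. Draw $\lceil2N/\nu\rceil$ new regressors. In each cell that receives at least $N$ of them, construct (3.1) from the first $N$, and set these functions to zero outside the cell. Add the indicators of all the cells to the list.
3. From another new sample, estimate $E[(Y_h-f_h(\mathbf x))\psi(\mathbf x)]$ for each $h$ and each $\psi$ in the list. Take the sample large enough that all errors are at most $\lambda$ with probability $1-\delta$.
4. If all estimates are below $3\lambda$ in absolute value, return $\mathbf f$. Otherwise take the estimate of largest absolute value, add $\lambda\psi$ to $f_h$ with the sign of that estimate, and truncate $f_h$ to $[0,1]$.

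The link enters only through $k$ and $\theta$.

THEOREM 3.4. *Assume* (LC.1) *and that both ends are extreme. For every design and every $(\alpha,\beta)$, the procedure returns an $\mathbf f$ with $R(\mathbf f)\le\eta$ with probability at least $9/10$. It uses at most $(D/\theta)^{c_1H}$ observations, where $c_1$ is an absolute constant. For rational regressors, its running time is polynomial in this number and the bit length of the input.*

The proof is in the Appendix. Even without (LC.2), the cost is polynomial in $d$, with an exponent that does not depend on $\eta$. For a firm link satisfying (LC.2), we may take $\theta=(\eta/16)^{C_1}$. This proves Theorem 2.1(i).

REMARK 3.1. Suppose that $|z|\le W$ almost surely, where $W\ge1$. Under (LC.1) and Hölder continuity, no condition on the ends is then needed for a cost polynomial in $d$, $1/\eta$ and $W$. In the proof of Lemma 2.3, take $\mathbf t=\mathbf a_1$ and $\theta_0=v/(36H)$, use only the sign changes in $[-W,W]$, and divide each factor of $q$ by $2W$. Then (2.2) holds on $[-W,W]$ with $\theta=\min\{\theta_0,(2WM)^{-k}\}$ and $M=(C_0/\theta_0)^{1/a}$. The later proofs use nothing more.

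**4. Violation of the end condition.** Suppose that a mixture of points of the curve imitates $\mathbf p(\infty)$. Place the observations with moderate index in a thin layer, with that mixture as their index distribution. Give all other observations a very large index. At any resolution coarser than the layer, the outcome then looks independent of the regressors. To predict it one must locate the layer, and this can be computationally hard.

Layered normal distributions were used for lower bounds by Diakonikolas, Kane and Stewart (2017). They were combined with polynomial feature maps by Diakonikolas and Kane (2022), Diakonikolas, Kane, Manurangsi and Ren (2022) and Tiegel (2023), for halfspaces with adversarial forms of noise. Diakonikolas, Ma, Ren and Tzamos (2025) exploited a label distribution that is a mixture of others in multiclass classification. Here we must produce a correctly specified single-index model with one prescribed link.

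4.1. *A lattice lower bound.* For $b\in(0,1)$ and a unit vector $\mathbf u\in R^m$, let

$$\mathbf r=(J\Delta+\sigma G)\mathbf u+\mathbf G_\perp,\qquad \Delta=\frac{2\sqrt{2\pi m}}{4m+b^2},\qquad \sigma=\frac b{\sqrt{4m+b^2}}.\tag{4.1}$$

Here $G$ is standard normal, $\mathbf G_\perp$ is standard normal on $\mathbf u^\perp$, and the integer $J$ has $P(J=j)\propto\exp\{-\pi j^2/(4m+b^2)\}$. The three are independent. Up to scale, this is the homogeneous continuous learning with errors distribution of Bruna, Regev, Song and Tang (2021), with parameters $b$ and $2\sqrt m$. We use the following assumption.

(LA) Let $b$ be any fixed negative power of $m$, and let $\mathbf u$ be uniform on the sphere. No family of polynomial-size circuits distinguishes a sample from (4.1) from a sample from $N(0,I_m)$ with advantage $1/2$ for infinitely many $m$.

The advantage is the difference between the two acceptance probabilities, and real inputs are read to polynomially many bits. Bruna, Regev, Song and Tang gave a quantum reduction to this testing problem from the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors.

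THEOREM 4.1. *Assume* (LC.2) *and* (LA). *A link that is not firm is not tractable, even by a procedure that knows the link.*

The proof is in the Appendix. The reduction must generate outcomes without knowing $\mathbf u$. It multiplies each $\mathbf r$ by a random scalar, which thickens every layer except the one through the origin. It then records a simulated index in a very small shift. The shift can be read in the central layer and is statistically erased in the others.

4.2. *Fixed accuracy.* Theorem 4.1 uses an accuracy that decreases as a power of $d$. In the statistical query model of Kearns (1998), even a fixed accuracy is out of reach, and no hardness assumption is needed. In that model a procedure submits functions $F(\mathbf x,\mathbf Y)\in[-1,1]$, possibly adaptively. It receives their expectations up to an arbitrary error no larger than a given tolerance.

THEOREM 4.2. *Suppose that $\mathbf p$ is continuous, that both ends exist and that one end is not extreme. There is an $\eta_0>0$ such that, for every $C\ge1$ and infinitely many $d$, there is a family of models with link $\mathbf p$, indexed by a unit vector $\mathbf u$, with the following property. Any procedure that makes at most $d^C$ queries of tolerance $d^{-C}$ can be given valid answers under which $R(\mathbf f)\ge\eta_0$ with probability at least $1/2$, for uniform $\mathbf u$. The procedure may know everything except $\mathbf u$.*

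The proof is in the Appendix.

REMARK 4.1. The procedure of Section 3 inspects individual regressors, so it is not a statistical query procedure. Theorem 4.1 is the converse in the same model of computation. Theorem 4.2 is supporting evidence in a restricted model.

**5. The number of slices.** For a normal design and a transformation to the linear model, Duan and Li (1991) found that the number of slices has only a modest effect on efficiency. Without a design condition, and with a nonlinear mean, it can decide tractability. Consider

$$T(y)=\mu(\alpha+\mathbf x'\beta)+\varepsilon,\qquad \varepsilon\sim N(0,1).\tag{5.1}$$

Here $T$ is an unknown increasing bijection of the line, and $\mu$ is an unknown continuous function with $r$ monotone pieces. The slices are intervals with distinct finite cut points.

THEOREM 5.1. *Assume* (5.1).

(i) *With three slices,* (LC.1) *holds with $k=2r$ and the link is firm. Thus Theorem* 3.4 *applies to every such $\mu$, and the link is tractable whenever* (LC.2) *holds.*

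(ii) *With two slices, the link is firm if and only if each of $\mu(\pm\infty)$ equals $\inf\mu$ or $\sup\mu$, infinite values being allowed.*

PROOF. Part (ii) follows from the proof of Corollary 2.2, since $p_2$ is a strictly increasing function of $\mu$.

For (i), let $b_1<b_2$ be the transformed cut points, and write $\mathbf p(z)=\Psi(\mu(z))$. For any $\mathbf t$, the function $F=\mathbf t'\Psi$ is

$$F(w)=t_1+(t_2-t_1)\Phi(w-b_1)+(t_3-t_2)\Phi(w-b_2).$$

Its derivative is a positive function times

$$(t_2-t_1)+(t_3-t_2)\exp\{(b_2-b_1)w+(b_1^2-b_2^2)/2\}.$$

So $F$ has at most two monotone pieces, and $\mathbf t'\mathbf p$ has at most $2r$. This gives (LC.1).

Let $w_0$ be the limit of $\mu$ at one end. If $w_0$ is finite, choose $\mathbf t$ with $t_3>t_2$ so that the last display vanishes at $w_0$. Then $F$ decreases before $w_0$, increases after it, and has $F''(w_0)>0$. Since $\Psi$ is bounded and Lipschitz, there is a $c_2>0$ with

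$$F(w)-F(w_0)\ge c_2|\Psi(w)-\Psi(w_0)|^2\quad\text{for all }w.$$

Taking expectations gives $|\mathbf t|\,|\bar{\mathbf p}-\Psi(w_0)|\ge c_2V$. If $w_0$ is infinite, the end is a vertex $\mathbf e_h$ of the simplex, and we use $1-p_h\ge|\mathbf p-\mathbf e_h|^2/2$ instead. In both cases (2.1) holds for large $A$. □

EXAMPLE 5.1. Let $\mu(z)=z/(1+z^2)$, or let $\mu(z)=z\Phi(z)$, the GELU activation of neural networks. In both cases (LC.2) holds, and $\mu(-\infty)=0$ lies strictly inside the range of $\mu$. With three slices, the slice probabilities can be estimated in polynomial time under every design. If two adjacent slices are merged before the data are seen, then under (LA) even the merged probabilities cannot be.

## APPENDIX

**Technical proofs.**

PROOF OF THEOREM 3.4. Condition on the past at the start of a round, and suppose that $R(\mathbf f)>\eta$. Cells of probability below $\nu$ contribute at most $HK\nu=\eta/2$ to the risk. Hence some cell $\mathcal C$ has

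$$P(\mathcal C)\ge\nu,\qquad E(|\mathbf f-\mathbf p|^2\mid\mathcal C)>\eta/2 .$$

Let $\bar{\mathbf p}$ and $V$ refer to the design conditioned on $\mathcal C$. We claim that, with probability at least $1-2\delta$, the list contains a $\psi$ such that

$$|E[(Y_h-f_h)\psi]|\ge\nu\gamma/4=4\lambda\quad\text{for some }h.\tag{A.1}$$

If $|\bar p_h-E(f_h\mid\mathcal C)|\ge\gamma/4$ for some $h$, the indicator of $\mathcal C$ satisfies (A.1). Otherwise $|f_h-\bar p_h|\le\gamma/2$ throughout $\mathcal C$, for every $h$. Then

$$\eta/2<2V+H\gamma^2/2\le2V+\eta/4,$$

so $V>\eta/8$. The cell receives at least $N$ points except with probability $e^{-N/4}\le\delta$. By Lemma 3.3, except with further probability $\delta$, some $\psi$ and $h$ have $|E[(Y_h-\bar p_h)\psi\mid\mathcal C]|\ge\gamma$. Replacing $\bar p_h$ by $f_h$ loses at most $\gamma/2$. This proves the claim.

Suppose that none of these exceptional events occurs and that step 3 is accurate in every round. This has probability at least $1-3\delta\lambda^{-2}>9/10$. By (A.1), the procedure does not return while $R(\mathbf f)>\eta$.

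At any update, the true value of $E[(p_h-f_h)\psi]$ has the estimated sign and has magnitude at least $2\lambda$. The risk therefore falls by at least $4\lambda^2-\lambda^2$, and truncation cannot increase it. Since $R(0)\le1$, there are at most $1/(3\lambda^2)$ updates. The procedure thus returns an $\mathbf f$ with $R(\mathbf f)\le\eta$.

By Hoeffding's inequality, step 3 needs $O(\lambda^{-2}\log(HKLD/\delta))$ observations. Both $H$ and $1/\eta$ are at most $1/\theta$, so the total is at most $(D/\theta)^{c_1H}$. We may take the tuning constants rational. Each value of $\mathbf f$ is then computed by replaying the updates. Each update adds one rational number of polynomial length, so Lemma 3.1 gives the stated running time. □

PROOF OF THEOREM 4.1. Suppose that the link is tractable with exponent $C\ge1$, and put $A=5C+2$. We construct a test that contradicts (LA). Constants in $O(\cdot)$ do not depend on $m$, and $m$ is taken large. Distances between laws are in total variation.

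*Step* 1: *the prior.* For each integer $j\ge1$, failure of (2.1) gives a prior whose mean is at distance less than $(V/2)^{Aj}$ from an end. Put $m=\lfloor(2/V)^j\rfloor\ge2^j$. Then $V\ge1/m$ and the distance is at most $m^{-A}$. We obtain infinitely many such $m$. Reflecting the index if necessary, we assume that the end is $\mathbf p(\infty)$.

Move all mass outside $[-B,B]$ to the nearer endpoint, where $B=m^{A/a}$. By (LC.2), this changes $\mathbf p$ by $O(m^{-A})$. By Carathéodory's theorem, we can then pass to a prior $\Pi$ on $[-B,B]$ with at most $H+2$ atoms and the same $\bar{\mathbf p}$ and $V$. Thus

$$V\ge1/(2m),\qquad |\bar{\mathbf p}-\mathbf p(\infty)|=O(m^{-A}).\tag{A.2}$$

*Step* 2: *the simulation.* Let $\delta=m^{-A'}$ and $b=\delta^2$, where $A'$ is a fixed integer, sufficiently large in terms of $A$ and $a$. For each input vector $\mathbf r$, independently draw $\rho$ uniformly on $[1,2]$ and $\xi\sim\Pi$. Then draw $\mathbf Y$ with slice probabilities $\mathbf p(\xi)$. Let $\mathbf w$ be

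$$\rho\,\mathbf r+\delta\xi\,\mathbf e_1\tag{A.3}$$

with its coordinates rounded to multiples of $\delta^2$, where $\mathbf e_1$ is the first coordinate vector. Put $\mathbf x=(\mathbf w,\mathbf w\otimes\mathbf w)$, so that $d=m+m^2$.

The law of $(\xi,\mathbf Y)$ has finite support and can be built into the circuit. Working with polynomially many bits changes the law of $(\mathbf x,\mathbf Y)$ by an exponentially small amount, which we absorb into the errors below.

*Step* 3: *the alternative.* Let $\mathbf r$ follow (4.1). With probability tending to one, $|u_1|\ge1/m$; fix such a $\mathbf u$. Define

$$\zeta=\mathbf w'\mathbf u,\qquad Z=\frac{\zeta}{\delta u_1}+\delta^{-3/2}\zeta^2 .$$

Then $Z$ is linear in $\mathbf x$. Let $P^*$ be the law under which $\mathbf x$ has its simulated distribution and $\mathbf Y$ has conditional probabilities $\mathbf p(Z)$. This is a general regression model with the prescribed link. We show that

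$$\text{the simulated law of }(\mathbf x,\mathbf Y)\text{ is within }O(m^{-A})\text{ of }P^*.\tag{A.4}$$

Condition on $J$ and $G$. We may assume $|G|\le m$, since the complement has exponentially small probability. Note that $\Delta\ge m^{-1/2}$ and $\sigma\le\delta^2$.

If $J=0$, then $|\zeta-\delta\xi u_1|\le3m\delta^2$. Hence

$$|Z-\xi|\le3m^2\delta+\delta^{1/2}(B+3m\delta)^2 .$$

For large $A'$, (LC.2) gives

$$|\mathbf p(Z)-\mathbf p(\xi)|\le m^{-A}.\tag{A.5}$$

So the two conditional laws of $(\mathbf x,\mathbf Y)$ are within $O(m^{-A})$.

If $J\ne0$, put $s=J\Delta+\sigma G$. For large $A'$, both $|s|$ and $|\zeta|$ are at least $1/(2\sqrt m)$. Therefore

$$Z\ge|\zeta|\left(\delta^{-3/2}|\zeta|-m/\delta\right)\ge\delta^{-3/2}/(8m)\ge B .$$

By (LC.2) and (A.2), $\mathbf p(Z)=\bar{\mathbf p}+O(m^{-A})$. It remains to show that the simulated $\mathbf Y$ is nearly independent of $\mathbf x$ in this case.

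Consider the law of $\rho(s\mathbf u+\mathbf G_\perp)+\mathbf h$, where $\mathbf h=h_1\mathbf u+\mathbf h_\perp$ is fixed and $|\mathbf h|\le\delta B$. We remove the shift in three steps.

- Deleting $\mathbf h_\perp$ changes the law by at most $\delta B$, since, given $\rho$, it only shifts a normal vector. What remains is $\tilde\rho s\mathbf u+\rho\mathbf G_\perp$, where $\tilde\rho=\rho+h_1/s$.
- Replacing $\rho\mathbf G_\perp$ by $\tilde\rho\mathbf G_\perp$ changes the law by $O(\sqrt m\,|h_1/s|)$. Given $\rho$, the Kullback–Leibler divergence is $O(mh_1^2/s^2)$, and Pinsker's inequality applies.
- The laws of $\tilde\rho$ and $\rho$ are within $|h_1/s|$.

The total is $O(m\delta B)=O(m^{-A})$. Thus, for every value of $\xi$, the law of (A.3) is within $O(m^{-A})$ of the law of $\rho\mathbf r$. The simulated pair is therefore within $O(m^{-A})$ of a pair with the same law of $\mathbf x$ and an independent $\mathbf Y$ of mean $\bar{\mathbf p}$. This proves (A.4).

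Comparison with an integral gives $P(J=0)\ge(1+\sqrt{4m+b^2})^{-1}\ge1/(4\sqrt m)$. With (A.2) and (A.5), this yields

$$E|\mathbf p(Z)-\bar{\mathbf p}|^2\ge m^{-3/2}/9 .\tag{A.6}$$

*Step* 4: *the test.* Run the procedure on simulated data with $\eta=m^{-2}$. It uses at most $m^{5C}$ observations. Cut off any computation that exceeds its time bound, using zero as the default value. On $m^4$ further simulated pairs, average

$$U=|\mathbf Y-\bar{\mathbf p}|^2-|\mathbf Y-\mathbf f(\mathbf x)|^2\in[-H,H].$$

Declare (4.1) if the average exceeds $m^{-3/2}/20$. Given $\mathbf f$, the average has standard deviation $O(m^{-2})$.

Under (4.1), the training sample is within $O(m^{-2})$ of a sample from $P^*$, by (A.4). So $R(\mathbf f)\le m^{-2}$ with probability at least $9/10-o(1)$. On that event, (A.4) and (A.6) give

$$EU=E|\mathbf p(Z)-\bar{\mathbf p}|^2-R(\mathbf f)+O(m^{-A})\ge m^{-3/2}/10 .$$

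Under $N(0,I_m)$, the shift in (A.3) changes the law by at most $\delta B$. The simulated pair is then within $O(m^{-A})$ of an independent pair, and $EU\le O(m^{-A})$ for every $\mathbf f$.

By Chebyshev's inequality, the test has advantage at least $9/10-o(1)$ along our sequence of $m$. This contradicts (LA). □

PROOF OF THEOREM 4.2. We may assume that $\mathbf e=\mathbf p(\infty)$ is not extreme. There are then a $v_0>0$ and finitely supported priors $\Pi$ with $V\ge v_0$ and $\bar{\mathbf p}$ arbitrarily close to $\mathbf e$. We take $\eta_0=v_0/2$.

Fix an integer $N>324C^2$. Let $\zeta_0$ follow the $N$-point Gauss–Hermite rule, which matches the standard normal moments through order $2N-1$. By Chebyshev's inequality, $P(|\zeta_0|\le2)\ge3/4$. The nodes are the zeros of a solution of $f''+(N+\frac12-t^2/4)f=0$. By Sturm comparison they are at least $\pi(N+\frac12)^{-1/2}$ apart. The number $K$ of nodes in $[-2,2]$ is therefore at most $3\sqrt N$.

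Let $Q_1$ be the monic polynomial with these $K$ zeros. Let $Q_2$, of degree less than $K$, equal $1/Q_1'$ at each of them. With $\xi\sim\Pi$ and $U$ uniform on $[-1,1]$, all independent, put

$$\zeta=\zeta_0+\delta\xi+\delta^2U,\qquad Z=\delta^{-1}Q_1(\zeta)Q_2(\zeta)+\delta^{-3/2}Q_1(\zeta)^2 .$$

As $\delta\to0$, we have $Z\to\xi$ if $|\zeta_0|\le2$, and $Z\to\infty$ otherwise.

For a unit vector $\mathbf u\in R^m$, let $\mathbf w=\zeta\mathbf u+\mathbf G_\perp$. Let $\mathbf x$ list the monomials in $\mathbf w$ of degree at most $2K$, so that $m\le d\le(m+1)^{6\sqrt N}$. Then $Z$ is linear in $\mathbf x$. Give $\mathbf Y$ the conditional probabilities $\mathbf p(Z)$, and call the resulting law $P_{\mathbf u}$. Under the reference law $P_0$, let $\mathbf w$ be standard normal and let $\mathbf Y$ be independent of it, with mean $\mathbf e$.

Let $\mathcal H_j$ be the orthonormal Hermite polynomials, and put

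$$b_{jh}=E[p_h(Z)\mathcal H_j(\zeta)]-e_h1\{j=0\}.$$

For $j<2N$, this tends to $(\bar p_h-e_h)E[\mathcal H_j(\zeta_0)1\{|\zeta_0|\le2\}]$ as $\delta\to0$. For each $m$ we can therefore choose $\Pi$, and then $\delta$, so that $|\zeta-\zeta_0|\le1$ and

$$|b_{jh}|\le m^{-N}\ \text{ for }j<2N,\qquad E|\mathbf p(Z)-\mathbf e|^2\ge2v_0/3 .\tag{A.7}$$

Cramér's bound $|\mathcal H_j(t)|\le2e^{t^2/4}$ shows that all the $b_{jh}$ are bounded by a constant depending only on $N$.

Take the product of normal measure and counting measure on the slices as the base measure. Since $\zeta$ has a bounded density with bounded support, $P_{\mathbf u}-P_0$ has the square-integrable density

$$\Lambda_{\mathbf u}(\mathbf w,h)=\sum_jb_{jh}\mathcal H_j(\mathbf w'\mathbf u).$$

For unit vectors $\mathbf u,\tilde{\mathbf u}$ with inner product $\kappa$,

$$\langle\Lambda_{\mathbf u},\Lambda_{\tilde{\mathbf u}}\rangle=\sum_{j,h}b_{jh}^2\kappa^j=O\!\left(m^{-2N}+\frac{|\kappa|^{2N}}{1-|\kappa|}\right).$$

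When the vectors are independent and uniform, $\kappa$ has density proportional to $(1-\kappa^2)^{(m-3)/2}$. The last display then has mean square $O(m^{-2N})$.

Let $\mathcal T$ map a query $F$ to the function $\mathbf u\mapsto\langle F,\Lambda_{\mathbf u}\rangle$. Then $\|\mathcal T\|^2=\|\mathcal T\mathcal T^*\|$ is at most the Hilbert–Schmidt norm of the kernel just estimated, which is $O(m^{-N})$. Since $\|F\|^2\le H$, every fixed query satisfies

$$\int(E_{\mathbf u}F-E_0F)^2\,d\mathbf u=O(m^{-N}),\tag{A.8}$$

where $d\mathbf u$ is the uniform probability measure on the sphere.

Fix the random choices of the procedure, and answer each query by its expectation under $P_0$. The queries and the output $\mathbf f$ then do not depend on $\mathbf u$. Append the query

$$F^*=\left(|\mathbf Y-\mathbf e|^2-|\mathbf Y-\mathbf f(\mathbf x)|^2\right)/H,$$

for which $E_0F^*\le0$. By (A.8) and Markov's inequality, the probability that some answer differs from its expectation under $P_{\mathbf u}$ by more than $d^{-C}$ is $O(d^{3C}m^{-N})$. This tends to zero because $N>18C\sqrt N$. For the exceptional $\mathbf u$, answer exactly instead.

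For all other $\mathbf u$, the reference answers are valid, and (A.7) gives

$$R(\mathbf f)=E|\mathbf p(Z)-\mathbf e|^2-HE_{\mathbf u}F^*\ge2v_0/3-Hd^{-C}\ge\eta_0$$

for large $m$. □
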